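# Learning Stochastic Ex-BMDPs by Regression: Least Squares Suffices, Well-Specified Regression Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable algorithms for control from rich observations are usually reductions to supervised problems that are *well specified*: the Bayes predictor lies in the hypothesis class. In the Exogenous Block MDP (Ex-BMDP) model, where observations contain temporally correlated noise, such reductions are known for nearly deterministic latent dynamics. We study arbitrary stochastic dynamics, with online access and a realizable decoder class. We first show that no efficient black-box reduction of this kind exists. There is an Ex-BMDP with horizon $H$ and $O(H^2)$ latent states on which every reduction must request regression error $H^{-\Omega(H)}$, even if its oracle tolerates misspecification up to a polynomial factor. We then introduce HALVE (Hindsight Action Learning with Value Envelopes), which uses ordinary least squares on at most three observations at a time. HALVE learns every Ex-BMDP with $S$ latent states and $A$ actions to accuracy $\varepsilon$ using $(SAH)^{O(\log H)}\mathrm{poly}(1/\varepsilon)$ oracle calls. It needs no resets and no assumption on the dynamics or the noise. Together, the results show that exogenous noise changes which supervised learning primitive control requires.

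## 1 Introduction

An agent acting from video sees much that it cannot influence, and these distractions persist from frame to frame. The Ex-BMDP model (Efroni et al., 2022a) captures this with a small controllable state and an unrestricted noise process. The aim is to learn to act at a cost that depends only on the controllable part.

Decoder classes are typically too large to enumerate, so practical algorithms access them through supervised learning. This is well understood when the noise is independent across time: exploration reduces in polynomial time to well-specified regression on pairs of observations (Misra et al., 2020; Rohatgi & Foster, 2025). With correlated noise, comparable algorithms assume deterministic or nearly deterministic latent dynamics, both online (Efroni et al., 2022a; Levine et al., 2025b) and offline (Levine et al., 2025a). For stochastic dynamics, Mhammedi et al. (2024) use a simulator that resets to past observations, and their computationally efficient method also needs weakly correlated noise.

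Levine et al. (2025a) point to an obstacle. A classifier's mistakes can depend on the noise, so they bias the data on which the next classifier is trained, and the error may be multiplied at every step. Their algorithm, CRAFT, is designed to avoid this recursion. We ask whether it can be avoided in general:

> Can every Ex-BMDP be learned efficiently by a reduction to regression?

The answer depends on what the regression routine does under misspecification.

1. **Well-specified regression is not enough** (Theorem 3.1). If the oracle's error can exceed the best in its class by a polynomial factor, then every black-box reduction must request exponentially small error. This holds with unlimited episodes and unlimited queries, even when the latent dynamics are known.
2. **Least squares is enough** (Theorem 3.2). If the oracle matches the best in its class up to an additive error, then every Ex-BMDP can be explored and solved in quasi-polynomial time.

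The second bound is not polynomial. We do not settle whether polynomially many episodes suffice for general Ex-BMDPs.

## 2 Background

### 2.1 General Notation

We write $[N]=\{1,\dots,N\}$. We assume $S,A,H\ge2$ and set $n=SAH$. The notation $u\lesssim v$, or $u\le O_n(v)$, means $u\le n^Cv$ for an absolute constant $C$. Clipping a number to an interval means replacing it by the nearest point of that interval.

### 2.2 Ex-BMDP Framework

An episode has steps $h\in[H]$. The controllable state $s_h\in[S]$ starts from an arbitrary distribution and evolves as $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$, with $a_h\in[A]$. The noise $e_1,\dots,e_H$ is a Markov chain on an arbitrary space, independent of $s_1$ and of the randomness in the transitions. The agent observes $x_h\sim\mathcal Q_h(s_h,e_h)$.

An observation reveals its step, and an unknown decoder satisfies $\phi^*(x_h)=s_h$. At the end of the episode the agent receives a reward $r\in\{0,1\}$ determined by $s_H$. Policies may be randomized and may depend on the history.

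### 2.3 Online, Black-Box Setting

The learner plays whole episodes and cannot reset. It accesses a finite class $\Phi$ of decoders only through regression queries.

A **query with $q$ frames** is a randomized procedure that plays finitely many fresh episodes and outputs an example $(u,x^1,\dots,x^q,y)$. Here $u$ is a tag from a finite set, the frames $x^i$ are observations from those episodes, and $y\in[0,1]$ is a label. Frames may come from the same episode or from different ones. The procedure may discard episodes based on what it has seen.

A **predictor** consists of a decoder $\phi\in\Phi$ and a table $f$ with entries in $[0,1]$. For a given query, define

$$
\mathrm{err}(\phi,f)=\mathbb E\Big[\big(f(u,\phi(x^1),\dots,\phi(x^q))-\mathbb E[y\mid u,x^1,\dots,x^q]\big)^2\Big],
\qquad \mathrm{opt}=\min_{\phi,f}\mathrm{err}(\phi,f).
$$

The query is **well specified** if $\mathrm{opt}=0$. A **$K$-approximate oracle** takes a query and an accuracy $\xi>0$ and returns a predictor with

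$$
\mathrm{err}(\phi,f)\le K\cdot\mathrm{opt}+\xi. \tag{1}
$$

Empirical least squares achieves $K=1$ (Appendix A). On well-specified queries, $K$ makes no difference.

A learner is **black-box** if it, its queries and its output policy inspect observations only by applying decoders that the oracle has returned. It also sees its own actions and the rewards. As usual, an efficient reduction may only request accuracies $\xi$ that are inverse polynomial, since $1/\xi$ governs the number of examples needed.

### 2.4 Technical Assumptions: Realizability

We assume only that $\phi^*\in\Phi$. There is no assumption of determinism, reachability, separation or mixing, and no model class for the noise or the emissions.

## 3 Method

We first describe a procedure that would work with exact regression. We then explain why its errors cannot be controlled by well-specified regression, and how least squares controls them.

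### 3.1 Intuition: Choosing the Goal in Hindsight

A **controller** for the interval $[h,k]$ consists of a decoder $\phi$ and action tables $b_h,\dots,b_{k-1}$. It draws a label $z\in[S]$ uniformly, plays $a_j=b_j(\phi(x_j),z)$, and **accepts** the episode if $\phi(x_k)=z$.

In an accepted episode, $a_j=b_j(\phi(x_j),\phi(x_k))$. Suppose this is always the unique optimal action for going from $s_j$ to $s_k$. Then the accepted latent trajectories are independent of the noise. This remains true when $\phi$ names the states in a way that depends on the noise.

This suggests backward induction. Reach step $j$ independently of the noise, take a uniform action, and run a controller for $[j+1,k]$. Among accepted episodes, the conditional probability of an action given $(x_j,x_k)$ is proportional to its probability of leading from $s_j$ to $s_k$. Predicting the action is therefore a well-specified problem, and its solution gives the optimal action at step $j$.

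#### 3.1.1 Why well-specified regression cannot control the errors

Suppose the predictor at step $j+1$ is wrong on a set of small probability. If the noise is independent across time, the chance of meeting this set depends on $x_j$ only through $s_j$. With correlated noise it can depend on the rest of $x_j$. The regression at step $j$ is then slightly misspecified, and (1) allows an error $K$ times larger.

A reduction might try to repair this by filtering its data, boosting, or using other labels. We construct an instance on which no repair works.

The latent state is either dead, or alive with a random password. Playing the password keeps it alive, and dead states occasionally revive. The rates are chosen so that an alive state behaves exactly like a dead one for an agent that does not know the password.

The noise contains a time $\tau$ with geometrically decaying probabilities. A second decoder $\phi^\circ$ returns random labels up to step $\tau$ and correct labels afterwards. It is useless at step 1 and increasingly accurate at later steps.

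To correct $\phi^\circ$ at step $j$, the learner must use episodes with $\tau=j$. It cannot separate these from the rarer episodes with $\tau=j+1$, which carry no information about the password at step $j$. The rarer episodes make the query misspecified by enough that $\phi^\circ$ remains a valid answer.

### 3.2 HALVE: High-Level Description of Method

HALVE replaces the chain of $H$ dependent stages by a recursion of depth $\log_2H$. Appendix B gives the full algorithm. To learn a controller for $[h,k]$, it proceeds in three steps.

**Join controllers at the midpoint.** Two controllers for shorter intervals reach any goal within a factor $O(S^2)$ of the optimal probability. Their accepted trajectories are nearly independent of the noise. The lost factor must be recovered, or it would be squared at each level of the recursion.

**Fit all values at once.** The optimal goal-reaching values form the smallest solution of the Bellman inequalities. Dividing them by the probabilities achieved by the joined controllers gives bounded functions of two frames. These functions solve one convex program, which HALVE approaches by repeated least squares. The individual regressions may be badly misspecified. Each is compared with the same true solution, so their errors do not compound.

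**Predict the action.** HALVE reweights episodes by the fitted values and predicts $a_j$ from $(x_j,x_k)$, for all $j$ in one query. The result is the new controller. A small random perturbation makes optimal actions unique, with an inverse-polynomial margin.

Each level multiplies the error by only $n^{O(1)}$.

### 3.3 Guarantees

Both theorems are proved in Appendix C.

**Theorem 3.1.** *Let $q\ge1$, $H\ge3$ and $M\ge4$ be integers. There are an Ex-BMDP with horizon $H$, $M$ actions and $M(M+1)$ latent states, a class $\Phi\ni\phi^*$, and an $M^{16q}$-approximate oracle for queries with at most $q$ frames, with the following property. If a black-box learner only requests accuracies*

$$
\xi\ge qM^{2-H},
$$

*then its output policy is suboptimal by at least $(1-1/M)^{2H}$.*

Take $M=4H$ and $q$ constant. The approximation factor is then polynomial in $H$, and suboptimality below $1/2$ requires accuracy $H^{-\Omega(H)}$. This oracle solves every well-specified query to the requested accuracy, so the theorem applies to every reduction that assumes only this. Taking $M$ constant shows that no fixed polynomial in $1/\varepsilon$ suffices for all constant approximation factors.

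**Theorem 3.2.** *Let $\varepsilon\in(0,1)$, let $\phi^*\in\Phi$, and suppose a $1$-approximate oracle is available. For every Ex-BMDP, with probability at least $0.98$, the black-box learner HALVE returns:*

*(a) an $\varepsilon$-optimal policy;*

*(b) for each $k\in\{2,\dots,H\}$, a controller for $[1,k]$ whose sub-probability law of accepted episodes is within $L_1$ distance $\varepsilon$ of a law under which the latent trajectory is independent of the noise and each event $\{s_k=g\}$ has mass at least $\frac1{2S}\max_\pi\Pr_\pi(s_k=g)$.*

*It makes at most $N=(SAH)^{O(\log H)}\varepsilon^{-O(1)}$ queries, each with at most three frames and with $\xi\ge1/N$.*

If the oracle is empirical least squares, the conclusions hold with probability at least $0.97$. The number of episodes and the computation outside the oracle are then $N^{O(1)}\log(2|\Phi|)$.

## 4 Related Works

**Learning in Ex-BMDPs.** Efroni et al. (2022a) introduced the model and solved the nearly deterministic case. Efroni et al. (2022b) handle stochastic dynamics when the observation splits into controllable and exogenous coordinates. Xie et al. (2023) ask whether general Ex-BMDPs are learnable without Bellman completeness, and Mhammedi et al. (2024) show that they are with resets. Offline analyses assume data from noise-independent policies (Lamb et al., 2023; Misra et al., 2024; Levine et al., 2025a). Theorem 3.2(b) produces approximately noise-independent trajectories without prior knowledge of the decoder.

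**Oracles and lower bounds.** Golowich et al. (2024) separate exploration from ordinary regression. Rohatgi & Foster (2025) identify well-specified regression on two observations as the minimal oracle for reward-free exploration in Block MDPs. These are the closest works to Theorem 3.1. Combination locks also give statistical lower bounds for policy learning (Krishnamurthy et al., 2025; Li, 2026). Our obstruction is computational, since Theorem 3.2 applies to the same instance.

**Techniques.** HALVE combines several known ideas.

- Choosing goals in hindsight goes back to Kaelbling (1993) and Andrychowicz et al. (2017).
- Reading a goal-reaching policy from a multi-step inverse model is due to Mhammedi et al. (2023).
- The midpoint recursion is that of Savitch (1970).
- Random tie-breaking follows Mulmuley et al. (1987). Mhammedi et al. (2024) use randomized rounding for a similar purpose.
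- The convex program is a regularized form of the linear program for MDPs (de Farias & Van Roy, 2003), analyzed through realizable primal and dual solutions as in Zhan et al. (2022).
- The solver uses online gradient steps (Zinkevich, 2003) and greedy approximation (Jones, 1992; Lee et al., 1996).

## 5 Discussion and Limitations

The main remaining question is whether the factor $(SAH)^{O(\log H)}$ can be made polynomial. Theorem 3.1 does not rule this out, because it concerns oracles with $K>1$.

Theorem 3.1 is a statement about black-box reductions whose queries use fresh episodes. It does not prove hardness for any particular decoder class, and an algorithm that exploits the structure of its class may avoid it. It does show that a general guarantee must use some property of the regression routine under misspecification.

HALVE is a theoretical algorithm, and we have neither optimized its exponents nor run experiments. It returns policies and exploratory data. It need not recover $\phi^*$, which may not be identifiable.

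## A Hypothesis Classes and the Least-Squares Oracle

For a fixed query, $\mathrm{err}$ differs from the expected squared loss by a constant. So (1) with $K=1$ says that the excess squared loss is at most $\xi$.

HALVE's tables have $n^{O(1)}$ entries. Apply Hoeffding's inequality with a union bound over $\Phi$ and over tables on a grid of spacing $\xi/10$. It follows that empirical least squares on $O_n\big(\xi^{-2}\log(2|\Phi|/(\xi\delta))\big)$ examples satisfies (1), with $K=1$, with probability $1-\delta$. We take $\delta=1/(100N)$.

Suppose $\Phi=\Phi_1\times\dots\times\Phi_H$ has a separate class for each step, as in the experiment of Levine et al. (2025a). Within any HALVE query, each example involves two fixed steps and at most one further step, which its tag identifies. One can therefore enumerate the decoders at the two fixed steps and optimize the other steps separately. The oracle then runs in time polynomial in $\max_h|\Phi_h|$ and the size of the dataset.

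## B Algorithm

We append a step $H+1$ whose state and observation are the reward bit. Every decoder reads this bit correctly. Set

$$
B=4S^2,\qquad W=2AHB^2 .
$$

A **perturbation of size $\beta\le1/2$** is a family of independent numbers $\lambda_j(a)$, uniform on $[1-\beta/H,1]$. Its **margin** is $\gamma=\beta/(100H^3S^2A^2)$. We draw one perturbation $\lambda^0$ of size $1/2$ and use it in all recursive calls.

A **prefix** for step $h$ is a procedure that plays up to step $h$ and may reject the episode.

**Algorithm 1: $\mathrm{HALVE}(\sigma,h,k,\varepsilon,\lambda)$.** The inputs are a prefix $\sigma$ for step $h$, a step $k>h$, an accuracy $\varepsilon$, and a perturbation $\lambda$ with margin $\gamma$.

1. Set $\eta=1/\lceil n^{C_0}/(\varepsilon\gamma^2)\rceil$, where $C_0$ is a large absolute constant, and set $m=\lceil(h+k)/2\rceil$.

2. Let $\mathrm{Go}(i,j)$ do nothing if $i=j$, run controllers for $[i,m]$ and $[m,j]$ if $i<m<j$, and otherwise run one controller for $[i,j]$. For each action $a$, construct the following **probes** $(j,a,c)$:
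   - $(j,a,1)$ for $h\le j<k$: run $\sigma$, run $\mathrm{Go}(h,j)$, play $a$, and run $\mathrm{Go}(j+1,k)$;
   - $(j,a,0)$ for $h<j<k$: run $\sigma$, run $\mathrm{Go}(h,j)$, and run $\mathrm{Go}(j,k)$.

   Learn the controllers in each probe from left to right by recursive calls with accuracy $\eta$ and perturbation $\lambda^0$. The prefix for a call is the preceding part of that probe. A probe accepts if all its parts accept.

3. Consider functions $\rho_j(x_j,x_k)$ and $w_j(a,x_h,x_j,x_k)$ for $h<j<k$, with the conventions $\rho_k\equiv1$ and $w_h\equiv0$. On an accepted run of probe $(j,a,c)$, abbreviate
$$
\rho=\rho_{j+c}(x_{j+c},x_k),\qquad w=w_j(a,x_h,x_j,x_k),\qquad
\kappa=\begin{cases}\lambda_j(a)&c=1,\\-1&c=0.\end{cases}
$$
Start from $w^1=0$. For $t=1,\dots,\eta^{-2}$:
   - obtain $\rho^t$ by regressing $-\kappa w^t$ on the tag $j+c$ and the frames $(x_{j+c},x_k)$, using runs with $j+c<k$;
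   - set $w^{t+1}=\mathrm{Project}(y)$, where $y$ is $w^t+\eta\kappa\rho^t$ clipped to $[0,W]$.

   Let $\bar\rho$ be the average of the $\rho^t$, clipped to $[0,B]$.

4. Keep each accepted run with $c=1$ with probability $\lambda_j(a)\bar\rho/B$. Draw a uniform action $b$, and regress $\mathbf 1\{a=b\}$ on the tag $(j,b)$ and the frames $(x_j,x_k)$. Call the result $(\phi,f)$.

5. Return the controller with decoder $\phi$ and tables $b_j(z',z)\in\arg\max_b f((j,b),z',z)$.

**Subroutine $\mathrm{Project}(y)$.** This uses only runs with $j>h$. Set $\alpha=\eta^2$ and $p_0=0$. For $i=1,\dots,\alpha^{-2}$, regress $y-(1-\alpha)p_{i-1}$ on the tag $(j,a)$ and the frames $(x_h,x_j,x_k)$, obtaining a function $f_i$. Let $p_i$ be $(1-\alpha)p_{i-1}+f_i$ clipped to $[0,W]$. Return the average of $p_0,\dots,p_{\alpha^{-2}-1}$.

Each regression is one query with accuracy $\eta^4$. It runs a uniformly chosen probe, and outputs a separate null tag with label $0$ if the run is rejected or unused. In Step 3 and in Project, labels and tables are rescaled from $[-W,W]$ to $[0,1]$.

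## C Proofs

### C.1 Preliminary Note

At the start of an episode, draw the noise and then draw $\psi_h(s)\sim\mathcal Q_h(s,e_h)$ for every $h$ and $s$. Setting $x_h=\psi_h(s_h)$ reproduces the Ex-BMDP. The table $\psi$ is independent of $s_1$ and of the randomness in the transitions.

Conditional on $\psi$ and on any history up to step $h$, the latent process is therefore the controlled Markov chain started from $s_h$. This holds even if the earlier actions depended on the noise.

### C.2 Proof of Theorem 3.1

**The latent dynamics.** The actions are $[M]$. The state is $s_h=(a_{h-1},t_h)$, with $a_0=1$ and $t_h\in\{0,\dots,M\}$. The label $0$ means dead, and a positive label is the password of an alive state. Let $\mathsf U$ be uniform on $[M]$, let $\delta_0$ be the point mass at $0$, and set

$$
\nu=\Big(1-\frac1M\Big)\delta_0+\frac1M\mathsf U,\qquad
T(\cdot\mid t,a)=\frac1M\nu+\Big(1-\frac1M\Big)\cdot
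\begin{cases}\nu&t=0,\\ \mathsf U&t=a,\\ \delta_0&\text{otherwise.}\end{cases}
$$

The initial label has law $\frac1M\nu+(1-\frac1M)\mathsf U$, and the reward is $\mathbf 1\{t_H\neq0\}$. We use two facts.

- **(F1)** Pointwise, $\nu\ge M^{-2}$. The initial law and every $T(\cdot\mid t,a)$ are at least $\nu/M$.
- **(F2)** The initial law and every $T(\cdot\mid t,a)$ are mixtures of $\delta_0$ and $\mathsf U$. Every action maps both $\delta_0$ and $\mathsf U$ to $\nu$. Hence, for any fixed action sequence and any $i\ge2$, the label $t_i$ has law $\nu$ conditional on $t_1,\dots,t_{i-2}$.

**The noise and the decoders.** Let $e_h=(\omega,\tau,z_h)$, where all the following variables are independent:

- $\omega$ is uniform on $[0,1]$ and serves to identify the episode;
- $\tau\in[H-1]$ has $\Pr(\tau=j)\propto M^{-3j}$;
- each $z_h$ is uniform on $\{0,\dots,M\}$.

This is a Markov chain. The observation is $x_h=(h,s_h,e_h)$. Let $\Phi=\{\phi^*,\phi^\circ\}$, where

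$$
\phi^\circ(x_h)=(a_{h-1},v_h),\qquad v_h=\begin{cases}z_h&h\le\tau,\\ t_h&h>\tau.\end{cases}
$$

Since $\tau<H$, the reward is a function of $v_H$.

**Lemma C.1.** *Consider a query with at most $q$ frames that inspects observations only through $\phi^\circ$. For every table $f$,*

$$
\mathrm{err}(\phi^\circ,f)\le M^{16q}\,\mathrm{err}(\phi^*,f)+qM^{2-H}.
$$

*Proof.* We may assume that every episode is played to the end. Let $Z$ be the query's transcript: its coins, its actions, and all the values $v_h$. The tag, the label and the choice of frames are functions of $Z$.

Let $p$ record the tag, the steps of the frames, which frames share an episode, and the values of $\phi^\circ$ on the frames. This is also a function of $Z$. If an episode supplies frames at the set of steps $I$, define its *hidden part* to be $\big(\tau,(t_i)_{i\in I,\,i\le\tau}\big)$. Let $Y$ list the hidden parts of these episodes.

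The tag and the frames determine $(p,Y)$ almost surely, because $\omega$ identifies episodes. Their only other content is the values of the identifiers and of unused variables $z_h$, which carry no further information about $y$. Thus $\mathbb E[y\mid u,x^1,\dots,x^q]=F(p,Y)$ for some function $F$.

The joint probability of $(Z,Y)$ is a function of $Z$ times one factor for each episode that supplies frames. By (F2), that factor is

$$
M^{-3\tau}(M+1)^{-\tau}\prod_{i\in J}g_i\prod_{i=\tau+1}^{H-1}T(v_{i+1}\mid v_i,a_i). \tag{2}
$$

Here $J=(I\cap[\tau])\cup\{\tau+1\}$ and $t_{\tau+1}=v_{\tau+1}$. The term $g_i$ is the initial probability of $t_1$ if $i=1$, is $T(t_i\mid t_{i-1},a_{i-1})$ if $i-1\in J$, and is $\nu(t_i)$ otherwise. In particular, the hidden parts are independent given $Z$.

Call an episode *exposed* if $\tau\in I$ and $\tau+1\notin I$. Formula (2) has four consequences.

(i) *If no episode is exposed, changing the hidden labels $t_i$ does not change $F(p,Y)$.* In an episode that is not exposed, any term $g_i$ that involves a hidden label has $i\in I$. For $i\in I$, both $a_{i-1}$ and $v_i$ are recorded in $p$. These terms therefore depend only on $(p,Y)$, and they cancel from the conditional law of $Z$ given $(p,Y)$.

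(ii) *In an exposed episode with $\tau<H-1$, increasing $\tau$ by one multiplies (2) by at least $M^{-7}$.* The set of hidden labels is unchanged, and by (F1) the ratio is

$$
\frac{M^{-3}(M+1)^{-1}\,\nu(v_{\tau+2})}{T(v_{\tau+1}\mid t_\tau,a_\tau)\,T(v_{\tau+2}\mid v_{\tau+1},a_{\tau+1})}\ge M^{-7}.
$$

After this change the episode is no longer exposed.

(iii) *Given $Z$ and $\tau$, the probability that every hidden label $t_i$ of the episode equals $v_i$ is at least $M^{-6|I|}$.* The product $\prod_{i\in J}g_i$ has at most $|I|+1$ terms, each at least $M^{-3}$. Its sum over the hidden labels is $\nu(v_{\tau+1})\le1$.

(iv) *Given $Z$, the probability that $\tau=H-1$ is at most $M^{2-H}$.* Summing (2) over the hidden labels and using (F1) gives

$$
\frac{\Pr(\tau=j+1\mid Z)}{\Pr(\tau=j\mid Z)}
=\frac{M^{-3}(M+1)^{-1}\,\nu(v_{j+2})}{\nu(v_{j+1})\,T(v_{j+2}\mid v_{j+1},a_{j+1})}\le\frac1M .
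$$

Let $G$ be the event that no episode supplying a frame has $\tau=H-1$. By (iv), its complement contributes at most $qM^{2-H}$ to $\mathrm{err}(\phi^\circ,f)$.

On $G$, form $Y'$ from $Y$ by increasing $\tau$ by one in every exposed episode. Then form $Y''$ from $Y'$ by setting every hidden label $t_i$ to $v_i$. Let $f(p,Y)$ denote the prediction of $(\phi^*,f)$, and let $\Delta=F-f$. Three identities hold:

- $f(p,Y')=f(p,Y)$, because the true states of the frames are unchanged;
- $F(p,Y'')=F(p,Y')$, by (i);
- $f(p,Y'')$ is the prediction of $(\phi^\circ,f)$.

The residual of $(\phi^\circ,f)$ on $G$ is therefore

$$
F(p,Y)-f(p,Y'')=\Delta(p,Y)-\Delta(p,Y')+\Delta(p,Y''). \tag{3}
$$

Condition on $Z$. By (ii), the law of $Y'$ restricted to $G$ has density at most $(1+M^7)^q$ with respect to the law of $Y$. By (iii), the corresponding density for $Y''$ is at most $(1+M^7)^qM^{6q}\le(2M^{13})^q$. Squaring (3) and averaging, the contribution of $G$ is at most

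$$
9(2M^{13})^q\,\mathbb E[\Delta(p,Y)^2]\le M^{16q}\,\mathrm{err}(\phi^*,f).\qquad\blacksquare
$$

*Proof of Theorem 3.1.* Define the oracle as follows. Given a query, it finds a predictor $(\phi,f)$ that attains $\mathrm{opt}$. It returns $(\phi^\circ,f)$ if this satisfies (1) with $K=M^{16q}$, and returns $(\phi,f)$ otherwise. This oracle is $K$-approximate on every query.

Suppose the learner always requests $\xi\ge qM^{2-H}$. By Lemma C.1 and induction over the queries, it only ever receives $\phi^\circ$. Since $v_1=z_1$, the first action of its output policy is independent of $t_1$. By (F2), $t_2$ then has law $\nu$, exactly as if the first state were dead.

Let $G_h$ be the optimal value of an alive state at step $h$ minus that of a dead state. Then $G_H=1$. Playing the password leads to an alive state with probability $1-1/M+1/M^2$, while a dead state does so with probability $1/M$. Hence $G_h=(1-1/M)^2G_{h+1}$. The learner loses at least

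$$
\Pr(t_1\ne0)\,G_1\ge(1-1/M)^{2H}.\qquad\blacksquare
$$

### C.3 Lemmas for HALVE

Let $P_{j,k}(s,g)$ be the largest probability of reaching $g$ at step $k$ from $s$ at step $j$. By Section C.1, this also bounds policies that know $\psi$. For a perturbation $\lambda$ of size $\beta$, define $V_{k,k}(s,g)=\mathbf 1\{s=g\}$ and

$$
Q_{j,k}(s,a,g)=\lambda_j(a)\sum_{s'}T_j(s'\mid s,a)V_{j+1,k}(s',g),\qquad V_{j,k}(s,g)=\max_aQ_{j,k}(s,a,g).
$$

Let $\pi_{j,k}(s,g)$ be a maximizing action. Let $R_{j,k}(s,g)$ be the probability that the policy $\pi_{\cdot,k}(\cdot,g)$ reaches $g$ from $s$. Any product of at most $H$ factors $\lambda_i(a)$ lies in $[1-\beta,1]$, so

$$
(1-\beta)P_{j,k}\le V_{j,k}\le R_{j,k}\le P_{j,k}. \tag{4}
$$

**Lemma C.2.** *With probability at least $0.99$ over $\lambda$, for all $j<k$, all $s,g$ and all $a\ne\pi_{j,k}(s,g)$,*

$$
Q_{j,k}(s,a,g)\le(1-\gamma)V_{j,k}(s,g). \tag{5}
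$$

*Proof.* Fix $j,k,s,g$ and two actions $a\ne a'$. Condition on every part of the perturbation except $\lambda_j(a)$. If both $Q$-values are positive, their ratio is a constant multiple of $\lambda_j(a)$. The values of $\lambda_j(a)\le1$ for which this ratio lies in $(1-\gamma,1]$ form an interval of length at most $\gamma$. This interval has probability at most $\gamma H/\beta$. A union bound over at most $H^2S^2A^2$ choices proves the lemma. $\blacksquare$

The **ideal controller** for $[h,k]$ has decoder $\phi^*$ and tables $\pi_{j,k}$. Given $\psi$ and the history up to step $h$, it accepts with $s_k=g$ with probability $R_{h,k}(s_h,g)/S$.

Running a prefix $\sigma$ and then a controller gives a sub-probability law for $\psi$ and the accepted history up to step $k$. The **error of the controller after $\sigma$** is the $L_1$ distance between this law and the one given by the ideal controller.

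For the rest of this section, fix one call of Algorithm 1. Assume that its perturbation satisfies (5), and that each recursive call returns a controller with error at most $\eta$ after its own prefix.

For a quantity $X$ defined on accepted runs, let $\langle X\rangle$ be the sum over all probes of $\mathbb E[X\cdot\mathbf 1\{\text{accept}\}]$. Let $\langle X\rangle_*$ be the same sum with every recursively learned controller replaced by its ideal version. The prefix $\sigma$ is left unchanged.

There are at most $2HA$ probes, each containing at most four such controllers. Replace them one at a time, from last to first. Each replacement then follows exactly the prefix for which that controller was learned, so

$$
|\langle X\rangle-\langle X\rangle_*|\le8HA\,\eta\,\sup|X|. \tag{6}
$$

Let $U_{i,j}(s,s')$ be the probability that the ideal $\mathrm{Go}(i,j)$, started from $s$, accepts and ends at $s'$. It does not depend on $\psi$. Each row $U_{i,j}(s,\cdot)$ is dominated by the state distribution of some policy. By (4) and the inequality $P_{i,j}(s,s')\le\sum_{\tilde s}P_{i,m}(s,\tilde s)P_{m,j}(\tilde s,s')$,

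$$
P_{i,j}/B\le U_{i,j}\le P_{i,j}. \tag{7}
$$

The target of Step 3 is

$$
\rho_j^*(x_j,x_k)=V_{j,k}(s_j,s_k)/U_{j,k}(s_j,s_k),
$$

with $0/0=0$. By (4) and (7), it lies in $[1/2,B]$ whenever the denominator is positive. Define

$$
L(\rho,w)=\big\langle\tfrac12\rho^2+\kappa w\rho\big\rangle,\qquad
L_*(\rho,w)=\big\langle\tfrac12\rho^2+\kappa w\rho\big\rangle_* .
$$

The next lemma applies to arbitrary bounded functions of the observations. This is why the intermediate regressions need not be well specified.

**Lemma C.3.** *For every $w\ge0$, we have $L_*(\rho^*,w)\le L_*(\rho^*,0)$. Moreover, there is a $w^*$ with values in $[0,W]$, depending on its frames only through $\phi^*$, such that for every $\rho$,*

$$
L_*(\rho,w^*)=L_*(\rho^*,0)+\tfrac12\big\langle(\rho-\rho^*)^2\big\rangle_* .
$$

*Proof.* Condition on $\psi$ and on a history accepted by $\sigma$. Consider only runs that end at a fixed state $g$. Both claims will follow by summing over $g$ and integrating over the conditioning.

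Write $\rho_j(s)$ and $w_j(s,a)$ for the values of these functions when $x_j=\psi_j(s)$ and $x_k=\psi_k(g)$. Set

$$
u_j(s)=U_{h,j}(s_h,s),\qquad v_j(s)=U_{j,k}(s,g)\rho_j(s),
$$

$$
\mu_j(s)=A\,u_j(s)+\sum_{\tilde s,a}u_{j-1}(\tilde s)\,T_{j-1}(s\mid\tilde s,a).
$$

The two terms of $\mu_j$ come from the probes $(j,a,0)$ and $(j-1,a,1)$. Up to a constant, the contribution to $L_*(\rho,w)$ is

$$
\sum_{h<j<k}\sum_s\Big\{\tfrac12\mu_j(s)U_{j,k}(s,g)\rho_j(s)^2
+\sum_a u_j(s)w_j(s,a)\Big[\lambda_j(a)\sum_{s'}T_j(s'\mid s,a)v_{j+1}(s')-v_j(s)\Big]\Big\}. \tag{8}
$$

At $\rho=\rho^*$ we have $v_j=V_{j,k}(\cdot,g)$. The square bracket then equals $Q_{j,k}(s,a,g)-V_{j,k}(s,g)$, which is nonpositive and vanishes at $a=\pi_{j,k}(s,g)$. This proves the first claim.

For the second claim, set $d_h=0$. For $h<j<k$, define

$$
d_j(s)=\mu_j(s)\rho_j^*(s)+\sum_{\tilde s}d_{j-1}(\tilde s)\,\lambda_{j-1}(\tilde a)\,T_{j-1}(s\mid\tilde s,\tilde a),
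\qquad\tilde a=\pi_{j-1,k}(\tilde s,g).
$$

Each $\mu_i$ is a sum of $2A$ measures, each dominated by the distribution of $s_i$ under some policy. Continuing any of these policies with $\pi_{\cdot,k}(\cdot,g)$ gives another policy. Unrolling the recursion and using $\rho^*\le B$, $\lambda\le1$ and (7), we obtain

$$
d_j(s)\le2AHB\,P_{h,j}(s_h,s)\le W\,u_j(s).
$$

We may therefore define

$$
w_j^*(s,a)=\mathbf 1\{a=\pi_{j,k}(s,g)\}\,d_j(s)/u_j(s)\in[0,W],
$$

again with $0/0=0$. This depends only on $(j,a,s_h,s,g)$.

Substitute $w^*$ into (8). By the recursion, the coefficient of $v_j(s)$ is $-\mu_j(s)\rho_j^*(s)$ for $h<j<k$, and $v_k$ does not depend on $\rho$. So (8) equals a constant plus

$$
\tfrac12\sum_{h<j<k}\sum_s\mu_j(s)U_{j,k}(s,g)\big(\rho_j(s)-\rho_j^*(s)\big)^2,
$$

which is the contribution to $\frac12\langle(\rho-\rho^*)^2\rangle_*$. Finally, $L_*(\rho^*,w^*)=L_*(\rho^*,0)$, because $w^*$ is supported where the square bracket vanishes. This identifies the constant. $\blacksquare$

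**Lemma C.4.** *If $y\in[0,W]$ and $p=\mathrm{Project}(y)$, then, summing over runs with $j>h$,*

$$
\langle(p-w^*)^2\rangle\le\langle(y-w^*)^2\rangle+O_n(\eta^2).
$$

*Proof.* The function $\alpha w^*$ is one of the oracle's competitors, and clipping can only move a prediction closer to $y$. Since $K=1$ and the accuracy is $\alpha^2$,

$$
\begin{aligned}
\langle(y-p_i)^2\rangle
&\le\big\langle\big(y-p_{i-1}-\alpha(w^*-p_{i-1})\big)^2\big\rangle+O_n(\alpha^2)\\
&\le\langle(y-p_{i-1})^2\rangle-2\alpha\big\langle(y-p_{i-1})(w^*-p_{i-1})\big\rangle+O_n(\alpha^2).
\end{aligned}
$$

Summing over the $\alpha^{-2}$ iterations shows that the average of $\langle(y-p_{i-1})(w^*-p_{i-1})\rangle$ is at most $O_n(\alpha)$. Pointwise,

$$
(p_{i-1}-w^*)^2\le(y-w^*)^2+2(y-p_{i-1})(w^*-p_{i-1}).
$$

Average over $i$ and apply Jensen's inequality. $\blacksquare$

**Lemma C.5.** $\langle(\bar\rho-\rho^*)^2\rangle_*\lesssim\eta$.

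*Proof.* By Lemma C.4, and because clipping to $[0,W]$ cannot increase the distance to $w^*$,

$$
\langle(w^{t+1}-w^*)^2\rangle\le\langle(w^t-w^*)^2\rangle-2\eta\big[L(\rho^t,w^*)-L(\rho^t,w^t)\big]+O_n(\eta^2).
$$

Summing over the $\eta^{-2}$ iterations shows that the average of $L(\rho^t,w^*)-L(\rho^t,w^t)$ is at most $O_n(\eta)$.

Next, $\frac12\rho^2+\kappa w\rho$ differs from $\frac12(\rho+\kappa w)^2$ by a term that does not involve $\rho$. The regression that defines $\rho^t$ has $\rho^*$ as a competitor, so

$$
L(\rho^t,w^t)\le L(\rho^*,w^t)+O_n(\eta^4).
$$

Combining these two bounds with (6), the average of $L_*(\rho^t,w^*)-L_*(\rho^*,w^t)$ is at most $O_n(\eta)$. By Lemma C.3, each of these terms is at least $\frac12\langle(\rho^t-\rho^*)^2\rangle_*$. The claim follows from Jensen's inequality, since clipping to $[0,B]$ cannot increase the distance to $\rho^*$. $\blacksquare$

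**Lemma C.6.** *The returned controller has error $O_n(\eta/\gamma^2)$ after $\sigma$.*

*Proof.* Let $\hat f_j(x_j,x_k)\in[0,1]^A$ be the vector of predictions from Step 4. Define $f_j^*$ by

$$
f_j^*(b)=Q_{j,k}(s_j,b,s_k)\Big/\sum_aQ_{j,k}(s_j,a,s_k),
$$

and set it to zero if the denominator vanishes. Write $\ell(f)=\sum_b(f_j(b)-\mathbf 1\{a=b\})^2$. The oracle guarantee and (6) give

$$
\big\langle c\,\lambda_j(a)\,\bar\rho\,\big(\ell(\hat f)-\ell(f^*)\big)\big\rangle_*\lesssim\eta. \tag{9}
$$

Now weight the ideal runs by $c\,\lambda_j(a)\rho^*$ instead. Given $\psi$ and the history up to step $h$, the total weight of $(s_j,a,s_k)=(s,a,g)$ is

$$
U_{h,j}(s_h,s)\,Q_{j,k}(s,a,g). \tag{10}
$$

Under these weights, $f^*$ is the conditional law of the action. Hence

$$
D:=\big\langle c\,\lambda_j(a)\rho^*\|\hat f-f^*\|^2\big\rangle_*
=\big\langle c\,\lambda_j(a)\rho^*\big(\ell(\hat f)-\ell(f^*)\big)\big\rangle_* .
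$$

We have $|\ell(\hat f)-\ell(f^*)|\le2\sqrt A\,\|\hat f-f^*\|$, and $\rho^*\ge1/2$ on ideal runs. So (9), Lemma C.5 and the Cauchy–Schwarz inequality give $D\lesssim\eta+\sqrt{\eta D}$. Therefore $D\lesssim\eta$.

Given $\psi$, call $(j,s,g)$ *wrong* if

$$
b_j\big(\phi(\psi_j(s)),\phi(\psi_k(g))\big)\ne\pi_{j,k}(s,g).
$$

When $V_{j,k}(s,g)>0$, inequality (5) shows that the largest coordinate of $f^*$ exceeds the others by at least $\gamma/A$. A wrong triple then has $\|\hat f-f^*\|^2\ge\gamma^2/(2A^2)$. By (4) and (7), the sum of (10) over $a$ is at least $P_{h,j}(s_h,s)P_{j,k}(s,g)/(2B)$. Consequently,

$$
\mathbb E\Big[\mathbf 1\{\sigma\text{ accepts}\}\sum_{(j,s,g)\text{ wrong}}P_{h,j}(s_h,s)\,P_{j,k}(s,g)\Big]\lesssim\eta/\gamma^2. \tag{11}
$$

Fix $\psi$, the history up to step $h$, and a final state $g$. To accept at $g$, the learned controller must draw the label $\phi(\psi_k(g))$, and the ideal controller must draw $g$. Each draw has probability $1/S$.

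After these draws, the two controllers give equal probability to every trajectory that meets no wrong triple $(j,s,g)$. Under either controller, the probability of passing through $s$ at step $j$ and ending at $g$ is at most $P_{h,j}(s_h,s)P_{j,k}(s,g)$. The error is therefore at most $2/S$ times the left side of (11). $\blacksquare$

### C.4 Main Proof of Theorem 3.2

Draw $\lambda^0$, and draw a second perturbation $\lambda^1$ of size $\varepsilon/2$. By Lemma C.2, both satisfy (5) with probability at least $0.98$. Assume that they do.

**Correctness of each call.** We use induction on $k-h$. If $k-h=1$, the probes contain no recursively learned controllers. Otherwise, every recursive call has length at most $\lceil(k-h)/2\rceil<k-h$. In both cases Lemma C.6 applies. Its implicit exponent does not depend on $C_0$. So for $C_0$ large enough, every call returns a controller whose error is at most the accuracy requested.

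**Part (b).** Call Algorithm 1 on $[1,k]$ with the empty prefix, accuracy $\varepsilon$ and perturbation $\lambda^0$. Under the ideal controller, the accepted latent trajectory is independent of $\psi$ and of the noise. By (4), the mass of $\{s_k=g\}$ is

$$
\frac1S\,\mathbb E\,R_{1,k}(s_1,g)\ge\frac1{2S}\max_\pi\Pr\nolimits_\pi(s_k=g).
$$

**Part (a).** Call Algorithm 1 on $[1,H+1]$ with the empty prefix, accuracy $\varepsilon/(2S)$ and perturbation $\lambda^1$. Let $g$ be the state that represents reward $1$. Output the returned controller with its label fixed to $z=g$.

The expected reward of this policy is $S$ times the controller's accepted mass at $g$. By (4), it is at least

$$
\mathbb E\,R_{1,H+1}(s_1,g)-\frac\varepsilon2\ \ge\ \Big(1-\frac\varepsilon2\Big)\mathbb E\,P_{1,H+1}(s_1,g)-\frac\varepsilon2 .
$$

Since $\mathbb E\,P_{1,H+1}(s_1,g)\le1$ is the optimal value, the policy is $\varepsilon$-optimal.

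**Cost.** The recursion has depth at most $\lceil\log_2H\rceil$, and each call makes at most $8HA$ recursive calls. In a top-level call, $1/\eta\le n^{O(1)}\varepsilon^{-3}$. Each further level multiplies $1/\eta$ by $n^{O(1)}$, because the margin of $\lambda^0$ does not depend on $\varepsilon$.

A call makes $O(\eta^{-6})$ queries, each with accuracy $\eta^4$. Each example uses one episode and can be computed with $\mathrm{poly}(n,1/\eta)$ decoder evaluations and arithmetic operations. The number of queries, their inverse accuracies, and the cost of each example are therefore all at most $n^{O(\log H)}\varepsilon^{-O(1)}$. $\blacksquare$
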